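# Auctioning Random Generation with a Private Forecast: Exact Budget Balance and the Number of Buyers It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** A renewable generator sells its random output in a two-stage market to $N$ load serving entities (LSEs). All parties are risk neutral, and each LSE has a constant value per contracted unit and a constant penalty per unit of shortfall. Dakhil and Gupta gave an efficient, truthful, individually rational and budget balanced auction for the case where the penalties and the distribution of generation are public. We let the values, the penalties and the distribution all be private, and require that money move only between the generator and the LSEs.

Suppose the penalties range over an interval whose endpoints have ratio $\kappa$. We construct such an auction whenever $N\ge8$ and $\kappa\le K_N$, for an explicit $K_N=\Theta(2^NN^{-3/2})$. For $N\ge3$, none exists once $\kappa$ exceeds an explicit bound of size $(1+O(1/N))K_N$. In our auction, truthful reporting is dominant for the generator. Truthful bidding is optimal for each LSE whatever the others bid, provided the reported forecast is true, and participation is rational in expectation. Neither of these two qualifications can be removed. The generator earns at least a fraction $1-\kappa/K_N-O(1/N)$ of the most that any efficient, truthful, individually rational and unsubsidized mechanism can pay it.

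## I. Introduction

Flexible loads can absorb the variability of wind and solar power if they are compensated when delivery fails. Dakhil and Gupta [1] built an auction on this idea. The generator contracts with LSEs a day ahead and pays each of them a penalty for any real time shortfall. Their mechanism is efficient, truthful in the LSEs' values and individually rational, and under conditions on the bids and the distribution it gives the generator a positive expected profit.

The prices in that auction are computed from the distribution of generation, which is usually best known to the generator. A generator that supplies this forecast can profit by distorting it. With one LSE, for example, the day ahead price equals the forecast compensation. A generator that expects to deliver in full can announce a risk of shortfall and keep the price.

In this paper we determine when the four properties of [1] survive if the generator must also be given an incentive to tell the truth. The answer depends on the amount of competition. When the penalties are spread over a large factor $\kappa$, the number of LSEs required is
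$$\log_2\kappa+\tfrac32\log_2\log_2\kappa+O(1),$$
and our bounds leave at most one value of $N\ge3$ undecided.

### A. Prior Work

*Selling random power:* Supply can be divided into tranches of different reliability [3], [4], a view that we use throughout. Dahlin and Jain [2] allow both the value and the shortfall cost of unit-demand LSEs to be private. Their Vickrey–Clarke–Groves (VCG) mechanism is truthful and individually rational in expectation. Like [1], it takes the distribution as known.

*Eliciting forecasts:* Payments that depend on realized output are used to elicit private distributions in [5]–[7]. Singhal, Mitridati and Romao [8] recently gave an efficient two-stage electricity market of this kind, with ex post incentive compatibility and individual rationality in expectation. These mechanisms settle with a center, and their transfers need not sum to zero. Our payment to the generator uses the classical correspondence between convex functions and proper scoring rules [9], which also appears in auction design in [10].

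*Returning the surplus:* Guo and Conitzer [11] and Moulin [12] return all but an exponentially small part of VCG revenue through alternating combinations of order statistics. Long, Mishra and Sharma [13] obtain exact balance by giving up a little efficiency, and binomial constants like ours arise there. The first term of our rebate is a rule of this family. Our necessary conditions use Holmström's uniqueness argument [14] and Walker's alternating sums [15].

In our problem, whatever is not rebated goes to a strategic seller, so it must be convex in the seller's report. The new ingredients are a nonlinear rebate that achieves this and a Ramsey argument showing that the rebate is asymptotically optimal.

### B. Organization of the Paper

Section II gives the model and the main theorem. Sections III and IV construct the allocation and the prices. Section V treats the limits of all mechanisms, Section VI gives numerical values, and Section VII concludes. The longer proofs are in the appendices.

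## II. Problem Formulation

The generation $w\ge0$ has distribution function $F(z)=\mathbb P\{w\le z\}$, called the forecast. Any distribution on $[0,\infty)$ is allowed, and production and dumping are free. LSE $i$ contracts $x_i\ge0$ units and suffers a shortfall $y_i(w)$, where
$$0\le y_i(w)\le x_i,\qquad \sum_i y_i(w)=\Big(\sum_i x_i-w\Big)^+.$$
Its type is $\theta_i=(c_i,\pi_i)$ with $0\le c_i<\pi_i$, and its payoff is $c_ix_i-\pi_iy_i(w)$ minus its net payment. If $c_i>\pi_i$, welfare is unbounded.

The value $c_i$ is always private. The penalties are either *public*, as in [1], or *private with spread $\kappa$*, meaning that each $\pi_i$ may be any number in a known interval $[\underline\pi,\kappa\underline\pi]$ with $\underline\pi>0$.

### A. Key Questions for the Auction Design

A mechanism receives a forecast from the generator and a bid from each LSE. It selects $x$, $y$, the net payments of the LSEs, and the receipts $S(w)$ of the generator. For fixed reports, all transfers are bounded measurable functions of the metered output $w$. Let $U_i$ and $U_0$ be the expected payoffs of LSE $i$ and the generator under truthful reports.

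**Definition 1.** A mechanism is *efficient* if it maximizes $\sum_i(c_ix_i-\pi_i\mathbb E[y_i])$ for the reports received. We write $W$ for this maximum and $W_{-i}$ for the maximum without LSE $i$.

**Definition 2.** A mechanism is *incentive compatible* if both of the following hold.

1. When the reported forecast is true, truthful bidding maximizes each LSE's expected payoff, whatever the others bid.
2. Whatever the bids, the generator maximizes its expected receipts by reporting its true forecast and withholding no output.

**Definition 3.** A mechanism is *individually rational* if $U_0,U_1,\dots,U_N\ge0$ always.

**Definition 4.** A mechanism is *exactly balanced* if the LSEs' net payments sum to $S(w)$ for all reports and all $w$. It is *weakly balanced* if their sum is at least $S(w)$ in expectation under the reported forecast, with a market operator keeping the difference.

We call a mechanism *admissible* if it is efficient, incentive compatible, individually rational and exactly balanced. Exact balance together with $U_0\ge0$ is the budget requirement of [1].

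### B. Solution Approach

Call the $z$-th infinitesimal unit of output *layer* $z$. It fails when $w\le z$, which has probability $F(z)$. For a failure probability $u\in[0,1]$, define
$$\ell_i(u)=c_i-\pi_iu,\qquad v_i(u)=\ell_i(u)^+,\qquad t_i=c_i/\pi_i<1 .$$
We call $t_i$ the *threshold* of LSE $i$. Let $a_k(u)$ be the $k$-th largest of $v_1(u),\dots,v_N(u)$, with $a_k=0$ for $k>N$. Let $\phi$ be the greatest convex function below $a_2$ on $[0,1]$, and put
$$\Pi^*=\int_0^\infty\phi(F(z))\,dz .$$
Theorem 9 shows that $\Pi^*$ is the most a truthful generator can earn. A superscript $-i$ denotes a quantity computed without LSE $i$.

For $N\ge3$, set
$$m=2\Big\lfloor\frac{N+2}{4}\Big\rfloor,\qquad C=\binom{N-2}{m-1}=\max_{k\text{ odd}}\binom{N-2}{k},$$
$$K_N=\frac{C+m}{N},\qquad \overline K_N=1+\frac{C}{N-1}.$$

**Theorem 1.**

(a) *Let $N\ge8$, and let the penalties be private with spread $\kappa\le K_N$. Then an admissible mechanism exists. For every forecast and all types, it gives $U_0\ge(N-4)\lambda\,\Pi^*$, where*
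$$\lambda=\min\Big\{\frac{K_N-\kappa}{C},\ \frac{N-5}{(N-2)(N-3)}-\frac{m-2}{C}\Big\}\ge0 .$$

(b) *Let $N\ge3$. If an admissible mechanism exists for public penalties $\pi_1\le\dots\le\pi_N$, then*
$$\sum_{j<N}(\pi_N-\pi_j)\le C\,\pi_{N-1}.\tag{1}$$
*In particular, none exists for private penalties with spread $\kappa>\overline K_N$.*

Part (a) also covers public penalties whose largest ratio is at most $K_N$. The last claim of (b) follows by restricting the mechanism to $\pi_N=\kappa\underline\pi$ and $\pi_j=\underline\pi$ for $j<N$.

Stirling's formula gives $K_N=\Theta(2^NN^{-3/2})$, $\overline K_N/K_N=1+O(1/N)$ and $K_{N+1}/K_N\to2$. This yields the count of LSEs stated in the introduction. Since $K_N/C\ge1/N$, we also have $(N-4)\lambda\ge1-\kappa/K_N-O(1/N)$.

## III. Optimal Allocation and Shortfall Scheme

Assign layer $z$ to the LSE with the largest $v_i(F(z))$ whenever this value is positive, breaking ties by index. Let $Z_i$ be the set of layers assigned to LSE $i$. With $|\cdot|$ denoting length, define
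$$x_i=|Z_i|,\qquad y_i(w)=|Z_i\cap[w,\infty)|.\tag{2}$$

**Theorem 2.** *The allocation (2) is feasible and efficient, and $W=\int_0^\infty a_1(F(z))\,dz$.*

**Proof.** The sets $Z_i$ partition $\{z\ge0:F(z)<\max_it_i\}$. This is a bounded interval $[0,X)$, so (2) is feasible. For any assignment of layers, Fubini's theorem gives
$$c_ix_i-\pi_i\mathbb E[y_i]=\int_{Z_i}\ell_i(F(z))\,dz .$$
Hence (2) is best among assignments of layers and has the stated welfare.

For an arbitrary $x$, the cheapest recourse curtails the lowest penalties first. That recourse is itself an assignment of layers: stack intervals of lengths $x_i$ in decreasing order of penalty. ∎

Since $\sum_i(a_1-a_1^{-i})=a_1-a_2$, Theorem 2 implies
$$W-\sum_i(W-W_{-i})=\int_0^\infty a_2(F(z))\,dz.\tag{3}$$

## IV. The Pricing Scheme

We begin with a public forecast. The following statement is the divisible counterpart of the VCG result in [2]. It removes the conditions on bids and distributions imposed in [1].

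**Theorem 3.** *Let $F$ be public. Use (2), charge LSE $i$ the price $c_ix_i-(W-W_{-i})$, and pay it $\pi_iy_i(w)$, all computed from the bids. Then truthful bidding of both parameters maximizes each LSE's expected payoff, whatever the others bid. A truthful LSE has a nonnegative payoff for every $w$, and the generator's expected profit is $\int_0^\infty a_2(F(z))\,dz\ge0$.*

**Proof.** Under any bid, the expected payoff of LSE $i$ is the welfare of the chosen allocation, evaluated at its true type and the others' bids, minus $W_{-i}$. Truthful bidding maximizes this. The realized payoff is then $W-W_{-i}\ge0$, and (3) gives the profit. ∎

Now let $F$ be private. LSE $i$ will receive a rebate $r_i(u)$ on every layer with failure probability $u$, where the function $r_i$ depends only on the other bids. What remains for the generator is
$$R=a_2-\sum_ir_i .$$
Let $R'$ be the right derivative of $R$, with $R'(1)=0$. From the reports, compute (2) and
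$$p_i=c_ix_i-(W-W_{-i})-\int_0^\infty r_i(F(z))\,dz,$$
$$S(w)=\int_0^\infty\Big[R(F(z))+R'(F(z))\big(\mathbf 1_{\{w\le z\}}-F(z)\big)\Big]dz,\tag{4}$$
$$q_i(w)=\frac{x_i}{X}\Big[S(w)-\sum_jp_j+\sum_j\pi_jy_j(w)\Big],$$
with $q_i=0$ if $X=0$.

LSE $i$ pays $p_i$ a day ahead. In real time it receives $\pi_iy_i(w)$ and pays the adjustment $q_i(w)$. The generator receives $S(w)$, which is a fixed amount less a penalty of $|R'(F(z))|$ for each missing layer $z$.

**Lemma 4.** *Suppose that, for all bids, each $r_i$ is nonnegative, continuous, piecewise linear and zero on $[\max_jt_j,1]$, and that $R$ is nonnegative and convex. Then this mechanism is admissible, and $U_0=\int_0^\infty R(F(z))\,dz$.*

**Proof.** All integrands are bounded and vanish for $z\ge X$. Exact balance holds by the definition of $q_i$. When $X=0$, every transfer is zero.

By (3), $\mathbb E[q_i]=0$ under the reported forecast, for all bids. The rebate of LSE $i$ does not depend on its own bid. The proof of Theorem 3 therefore shows that truthful bidding is optimal, and that $U_i=W-W_{-i}+\int r_i(F(z))\,dz\ge0$.

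The function $R$ is convex, nonnegative and zero at $1$, so $R'\le0$. Hence $S$ is nondecreasing in $w$, and withholding cannot help. If the generator reports $\hat F$ when the truth is $F$, its expected receipts are
$$\int_0^\infty\big[R(\hat F)+R'(\hat F)(F-\hat F)\big]dz\le\int_0^\infty R(F)\,dz,$$
with equality at $\hat F=F$. ∎

It remains to find suitable rebates. Zero rebates do not work, because $a_2$ has a concave kink where the two highest lines cross at a positive value.

List the LSEs by decreasing threshold, breaking ties by index. Let $L_k(u)$ be the sum of $v_j(u)$ over the first $k$ LSEs in this list, and put
$$T_k=a_1+\dots+a_k,\qquad D_k=T_k-L_k\ge0 .$$
Thus $D_k$ is the value lost by selecting $k$ LSEs according to their thresholds instead of their values at $u$. Our rebate is
$$r_i=\sum_{j=2}^{m-1}\alpha_j\,a_j^{-i}-\frac{D_{m-1}^{-i}}{C}-\lambda\,\phi^{-i},\qquad \alpha_j=\frac{(-1)^j}{\binom{N-2}{j-1}}.\tag{5}$$
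The first term returns almost all of $a_2$. The second makes the remainder convex. The third passes revenue back to the generator. Each $r_i$ is continuous, piecewise linear and zero beyond the largest threshold.

### A. Individual Rationality of the Mechanism

The bound on the spread is needed only to keep the rebates, and the constant $\lambda$, nonnegative.

**Lemma 5.** *If $N\ge8$ and the penalties lie in $[\underline\pi,\kappa\underline\pi]$ with $\kappa\le K_N$, then $\lambda\ge0$ and $r_i\ge0$.*

**Proof.** See Appendix A. ∎

### B. Budget Balancedness and the Generator's Profit

**Lemma 6.** *For $N\ge8$, the rebates (5) leave*
$$R=\frac{N-m}{C}(T_m-L_{m-1})+\frac{m-1}{C}(T_m-L_m)+\lambda\sum_i\phi^{-i}.\tag{6}$$
*Both $T_m-L_{m-1}$ and $T_m-L_m$ are nonnegative and convex on $[0,1]$.*

**Proof.** See Appendix B. ∎

**Lemma 7.** *For each $u$, we have $\phi^{-i}(u)\ge\phi(u)$ for all but at most four LSEs.*

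**Proof.** Let $\ell$ be a supporting line of $\phi$ at $u$. At each $s\in[0,1]$ with $\ell(s)>0$, at least two of the lines $\ell_j$ lie on or above $\ell$.

Each set $\{s\in\mathbb R:\ell_j(s)\ge\ell(s)\}$ is a left ray or a right ray, where we count $\varnothing$ and $\mathbb R$ as left rays. Rays of one kind are nested. Keep the two largest of each kind, or all of them if there are fewer than two. Every point that was covered twice is still covered twice. For any LSE $i$ not kept, we get $\ell\le a_2^{-i}$ on $[0,1]$, and so $\phi^{-i}(u)\ge\ell(u)=\phi(u)$. ∎

Lemmas 5 and 6 verify the hypotheses of Lemma 4. By (6) and Lemma 7, $R\ge(N-4)\lambda\phi$. This proves Theorem 1(a).

## V. Limits on All Mechanisms

The results of this section hold for public or private penalties. They assume no symmetry of the mechanism and no regularity in the bids.

**Lemma 8.** *In an efficient, incentive compatible, individually rational and weakly balanced mechanism, $U_0$ is convex in $F$. Moreover, there are functions $\rho_i\ge0$ such that*
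$$U_0\le\int_0^\infty a_2(F(z))\,dz-\sum_i\rho_i(F,\theta_{-i}),$$
*with equality if the mechanism is exactly balanced.*

**Proof.** By incentive compatibility, $U_0$ is a maximum, over reports, of linear functions of $F$. Hence it is convex.

Fix $F$ and $\theta_{-i}$. As functions of $\theta_i$ on its convex domain, both $U_i$ and $W$ have the subgradient $(x_i,-\mathbb E[y_i])$ at every point. This follows from incentive compatibility for $U_i$ and from efficiency for $W$. On each segment, they are therefore Lipschitz with equal derivatives almost everywhere, so they differ by a constant.

At $c_i=0$ we have $W=W_{-i}$ and $U_i\ge0$. Thus $U_i=W-W_{-i}+\rho_i(F,\theta_{-i})$ with $\rho_i\ge0$. Now use (3) and $U_0+\sum_iU_i\le W$, which is an equality under exact balance. ∎

The next theorem identifies the best possible profit. It lies between the revenues of second-price and third-price auctions of the layers.

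**Theorem 9.** *For any $N$ and any spread, every mechanism as in Lemma 8 has $U_0\le\Pi^*$. One such mechanism attains $\Pi^*$ at every profile. Furthermore,*
$$\int_0^\infty a_3(F(z))\,dz\le\Pi^*\le\int_0^\infty a_2(F(z))\,dz .$$

**Proof.** See Appendix C. ∎

Under exact balance there is no operator to absorb the difference, and the equality in Lemma 8 forces $U_0$ to have kinks. A convex function bounded by the second-price revenue can carry only a limited total of them. Appendix D turns this observation into a proof of Theorem 1(b).

Theorem 3 offers LSEs a guarantee for every realization, while Theorem 1(a) offers guarantees in expectation under the true forecast. This difference cannot be avoided.

**Proposition 10.** *In every admissible mechanism:*

(a) *for some truthful reports, an LSE has a negative payoff with positive probability;*

(b) *for some false forecast, truthful bidding is not optimal for some LSE.*

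**Proof.** See Appendix E. ∎

## VI. Numerical Illustration

The following values come directly from the formulas.

| $N$ | 8 | 10 | 11 | 12 | 16 | 20 |
|---|---|---|---|---|---|---|
| Possible for $\kappa\le K_N$ | 3 | 6.2 | 12 | 21.5 | 215 | 2431.5 |
| Impossible for $\kappa>\overline K_N$ (rounded up) | 3.86 | 7.23 | 13.6 | 23.91 | 229.8 | 2560 |

For private penalties with spread $10$ and $N\ge3$, an admissible mechanism exists if and only if $N\ge11$. At this spread, the generator is guaranteed more than $78\%$ of $\Pi^*$ when $N=20$, and more than $91\%$ when $N=50$.

## VII. Conclusion

Random generation can be auctioned efficiently without a trusted forecast and without a third party in the settlement, provided the number of LSEs is at least about the binary logarithm of the spread of their penalties. The two bounds on the spread agree up to a factor $1+O(1/N)$. We have not determined the exact threshold between them, and our construction does not cover $N<8$. A characterization for each individual vector of public penalties also remains open.

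## Appendix A: Proof of Lemma 5

Deleting each LSE in turn gives
$$\sum_ia_j^{-i}=(N-j)a_j+ja_{j+1}.$$
We have $(N-2)\alpha_2=1$ and $(N-j-1)\alpha_{j+1}+j\alpha_j=0$. So, for $2\le p\le m-1$, the following sum telescopes:
$$\sum_i\sum_{j=2}^p\alpha_ja_j^{-i}=a_2+p\,\alpha_p\,a_{p+1}.\tag{7}$$
Put $\sigma_p=\sum_{j=2}^p\alpha_j$. Taking all values equal to one in (7) gives
$$N\sigma_p=1+p\alpha_p=1+(-1)^p\frac{N-1}{\binom{N-1}{p}}.$$
Since $m$ is even, $(m-1)\alpha_{m-1}=-(N-m)/C$. Hence $\sigma_{m-1}=(K_N-1)/C$.

As $m-1\le N-4$, the formula for $\sigma_p$ also gives
$$\sigma_p\ge\sigma_3=\frac{N-5}{(N-2)(N-3)}\qquad(2\le p\le m-1).$$

Next, $\sigma_3\ge(m-2)/C$. For $N=8$ and $N=9$, this reads $1/10\ge2/20$ and $2/21\ge2/35$. For $N\ge10$, it follows from $m-2\le N-5$ and $C\ge\binom{N-2}{3}\ge(N-2)(N-3)$. Thus $\lambda\ge0$, and
$$\sigma_p-\frac{p-1}{C}\ge\lambda\qquad(2\le p\le m-1).\tag{8}$$

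Fix $i$ and $u$, and consider only the LSEs other than $i$. Let $\tau$ be their $m$-th largest threshold, and put $h=\underline\pi(\tau-u)^+$. The first $m-1$ of them in threshold order have values at least $h$. All the rest have values at most $\kappa h$.

For $2\le j\le m-1$, let $e_j=a_j^{-i}-h$, and put $e_m=0$. Then $e_2\ge\dots\ge e_m=0$. We claim that
$$D_{m-1}^{-i}\le(\kappa-1)h+\sum_{j=2}^{m-1}e_j.\tag{9}$$
If one of the first $m-1$ LSEs has the highest value, then $L_{m-1}^{-i}\ge a_1^{-i}+(m-2)h$. Otherwise $a_1^{-i}\le\kappa h$ and $L_{m-1}^{-i}\ge(m-1)h$. In both cases, subtracting from $T_{m-1}^{-i}=a_1^{-i}+(m-2)h+\sum_je_j$ gives (9).

By (9), summation by parts and (8),
$$\begin{aligned}
r_i+\lambda\phi^{-i}&\ge\frac{K_N-\kappa}{C}\,h+\sum_{j=2}^{m-1}\Big(\alpha_j-\frac1C\Big)e_j\\
&=\frac{K_N-\kappa}{C}\,h+\sum_{p=2}^{m-1}\Big(\sigma_p-\frac{p-1}{C}\Big)(e_p-e_{p+1})\\
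&\ge\lambda(h+e_2)=\lambda a_2^{-i}.
\end{aligned}$$
Since $\phi^{-i}\le a_2^{-i}$, we conclude that $r_i\ge0$. ∎

## Appendix B: Proof of Lemma 6

If $i$ is among the first $k$ LSEs in threshold order, then $L_k^{-i}=L_{k+1}-v_i$. Otherwise $L_k^{-i}=L_k$. Therefore
$$\sum_iL_k^{-i}=(N-k-1)L_k+kL_{k+1}.$$
The same identity holds for $T_k$, using the order of values, and hence for $D_k$. Combining it with (7) at $p=m-1$ gives
$$R=\frac{N-m}{C}\,a_m+\frac{(N-m)D_{m-1}+(m-1)D_m}{C}+\lambda\sum_i\phi^{-i}.$$
This is (6), because $a_m+D_{m-1}=T_m-L_{m-1}$.

Let $k\in\{m-1,m\}$, and let $\tau$ be the $m$-th largest threshold of all $N$ LSEs. The function $T_m$ is convex, being the maximum of the sums of $m$ of the convex functions $v_j$. On $[0,\tau]$, the function $L_k$ is affine, so $T_m-L_k$ is convex there. On $[\tau,1]$, only the first $m-1$ LSEs can have positive values, so $T_m-L_k=0$.

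Finally, $T_m-L_k$ is continuous and nonnegative. Its left derivative at $\tau$ is therefore nonpositive, and it is convex on all of $[0,1]$. ∎

## Appendix C: Proof of Theorem 9

*Upper bound.* There are points $0=u_0<\dots<u_n=1$ at which $\phi=a_2$ and between which $\phi$ is affine. For $\xi\in(0,1)$, let $Q_\xi$ round $u\in[u_{l-1},u_l]$ up to $u_l$ if $u\ge u_{l-1}+\xi(u_l-u_{l-1})$, and down to $u_{l-1}$ otherwise. Then
$$\int_0^1Q_\xi(u)\,d\xi=u,\qquad\int_0^1a_2(Q_\xi(u))\,d\xi=\phi(u).$$
The map $Q_\xi$ is nondecreasing and right continuous, vanishes at $0$, and equals $1$ near $1$. So $F_\xi=Q_\xi\circ F$ is a distribution function, and $F$ is the mixture of the $F_\xi$.

Let $S$ be the generator's receipts when it reports $F$. Incentive compatibility and Lemma 8 give
$$\mathbb E_{F_\xi}[S]\le U_0(F_\xi)\le\int_0^\infty a_2(F_\xi(z))\,dz .$$
Integrating over $\xi$ yields $U_0(F)\le\Pi^*$.

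*Attainment.* Treat the LSEs as in Theorem 3, and pay the generator (4) with $\phi$ in place of $R$. The generator is truthful by the proof of Lemma 4, and it earns $\Pi^*$. The operator keeps $\int(a_2-\phi)(F(z))\,dz\ge0$ in expectation.

*Comparison with $a_3$.* Suppose $a_3(u)>0$. Let $\pi$ be the median penalty of three LSEs with the highest values at $u$, and put $\ell(s)=a_3(u)-\pi(s-u)$. For $s\ge u$, the two flatter of their lines lie on or above $\ell$. For $s\le u$, the two steeper ones do. Thus $\ell\le a_2$, and $\phi(u)\ge a_3(u)$. ∎

## Appendix D: Proof of Theorem 1(b)

Fix the penalties and an admissible mechanism. Let $F_u$ put mass $u$ at $0$ and mass $1-u$ at $1$, so that $\int a_k(F_u(z))\,dz=a_k(u)$. For a profile of values $c$, let $R_c(u)$ be the generator's expected payoff at $F_u$. By Lemma 8 and individual rationality, $R_c$ is convex and $0\le R_c\le a_2$. In particular, $R_c(1)=0$ and $R_c$ is nonincreasing.

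*An alternating identity.* Give each LSE a high bid and a low bid. For $I\subseteq\{1,\dots,N\}$, let $c^I$ be the profile in which exactly the members of $I$ bid high. Suppose that
$$\Delta(u)=\min_iv_i^{\rm high}(u)-\max_iv_i^{\rm low}(u)\ge0 .$$
Then
$$\sum_I(-1)^{|I|}R_{c^I}(u)=(N-1)\Delta(u),\qquad\sum_I(-1)^{|I|}a_1(u;c^I)=-\Delta(u).\tag{10}$$

To see this, write $a_k=\int_0^\infty\mathbf 1\{\text{at least }k\text{ values exceed }b\}\,db$. Unless $\max_iv_i^{\rm low}\le b<\min_iv_i^{\rm high}$, the indicator does not depend on the choice of some LSE, and its alternating sum is zero. For $b$ in that interval, the indicator is $\mathbf 1\{|I|\ge k\}$. Its alternating sum is $-1$ for $k=1$ and $N-1$ for $k=2$. The terms $\rho_i$ in Lemma 8 cancel, since each omits one LSE. This proves (10).

If $\pi_N=\pi_{N-1}$, then (1) follows from $C\ge N-2$. So assume that $d_j=\pi_N-\pi_j>0$ for all $j<N$. Fix $\eta\in(0,1)$ and $\delta>0$, and put $B=\pi_{N-1}/(1-\eta)$.

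Let $J_c(s)\ge0$ be the jump of the derivative of $R_c$ at $s$. Since $R_c(0)\le a_2(0)\le\pi_{N-1}$, convexity bounds the magnitude of the slope of $R_c$ at $1-\eta$ by $B$. Therefore
$$\sum_{1-\eta<s<1}J_c(s)\le B.\tag{11}$$

*Step 1: a grid of bids.* Choose an integer $H\ge2^NB/\delta$. By the finite Ramsey theorem [16], there is an $n$ with the following property. Whenever the $(N-1)$-element subsets of $\{1,\dots,n\}$ are colored with $(\lfloor B/\delta\rfloor+1)^{(N-1)(N-1)!}$ colors, some set of size $2(N-2)+H$ has all its $(N-1)$-element subsets of one color.

Choose $1-\eta<s_1<\dots<s_n<t<1$, with $s_1$ so close to $t$ that the positive numbers
$$c_j(l)=\pi_N(t-s_l)+\pi_js_l\qquad(j<N,\ l\le n)$$
satisfy $c_j(l)<\pi_j$. We call $l$ a label. If LSE $j$ bids $c_j(l)$ and LSE $N$ bids $c_N$, their lines cross at
$$s_{j,l}=s_l+\frac{c_N-\pi_Nt}{d_j}.$$
Fix $c_N<\pi_N$ near $\pi_Nt$ so that the following hold.

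- (i) Every $s_{j,l}$ lies in $(1-\eta,c_N/\pi_N)$, and $s_{j,l}<s_{k,l'}$ whenever $l<l'$.
- (ii) $J_c(s_{j,l})=0$ for all $j,l$ and every profile $c$ in which LSE $N$ bids $0$ and each other LSE bids $0$ or one of its grid values.

Condition (i) holds on a neighborhood of $\pi_Nt$. Condition (ii) involves finitely many convex functions that do not depend on $c_N$, so it excludes only countably many choices.

*Step 2: making the jumps depend only on order.* Give LSEs $1,\dots,N-1$ distinct labels $l_1,\dots,l_{N-1}$, and let $c=(c_1(l_1),\dots,c_{N-1}(l_{N-1}),c_N)$. Record each jump $J_c(s_{j,l_j})$, rounded down to a multiple of $\delta$. Color a set of $N-1$ labels by these records, for all $(N-1)!$ ways of distributing it among the LSEs.

From now on, use only the $2(N-2)+H$ labels of a monochromatic set. The rounded jump for LSE $j$ is then a number $g_j(\omega)\ge0$ that depends only on the order $\omega$ in which the labels rank the LSEs. By (i) and (11),
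$$\sum_{j<N}g_j(\omega)\le B\quad\text{for every }\omega.\tag{12}$$

*Step 3: forcing large jumps.* Fix $j<N$ and two orders $\beta,\gamma$ of $O=\{1,\dots,N-1\}\setminus\{j\}$. Choose the bids as follows.

- The high bids of $O$ use the $N-2$ smallest labels, in order $\beta$.
- The low bids of $O$ use the $N-2$ largest labels, in order $\gamma$.
- LSE $j$ has low bid $0$ and high bid $c_j(l)$, where $l$ is one of the $H$ middle labels.
- LSE $N$ has low bid $0$ and high bid $c_N$.

Let $s=s_{j,l}$. For $k\in O$, the difference $\ell_k-\ell_N$ is increasing. By (i), every high value in $O$ exceeds $\ell_N(s)>0$ at $s$, and every low value is below $\ell_N(s)$. So near $s$, with $\ell_j$ and $\ell_N$ denoting the high lines,
$$\Delta=\min(\ell_j,\ell_N)-\max_kv_k^{\rm low}>0 .$$
The maximum is convex, so the derivative of $\Delta$ jumps downward at $s$ by at least $d_j$. As all the jumps $J$ are nonnegative, (10) implies
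$$\sum_{|I|\text{ odd}}J_{c^I}(s)\ge(N-1)d_j .$$

The terms with $N\notin I$ vanish by (ii). The profiles with $j\notin I$ do not depend on $l$. By (11), one of the $H$ choices of $l$ makes their total contribution at most $2^NB/H\le\delta$. Fix this $l$.

The remaining terms have $I=A\cup\{j,N\}$ with $A\subseteq O$ and $|A|$ odd. In such a profile, the order $\omega_A$ lists $A$ according to $\beta$, then $j$, then $O\setminus A$ according to $\gamma$. The corresponding jump is at most $g_j(\omega_A)+\delta$. Hence
$$\sum_{|A|\text{ odd}}g_j(\omega_A)\ge(N-1)d_j-2^N\delta.\tag{13}$$

*Step 4: averaging.* Average (13) over independent uniform orders $\beta$ and $\gamma$. Each $\omega_A$ is then uniform among the orders in which $A$ is the set of predecessors of $j$. For a uniform order $\omega$ of the $N-1$ LSEs, this event has probability
$$\frac{1}{(N-1)\binom{N-2}{|A|}}\ge\frac1{(N-1)C}\qquad(|A|\text{ odd}).$$
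It follows that
$$\mathbb E[g_j(\omega)]\ge\frac{(N-1)d_j-2^N\delta}{(N-1)C}.$$
Summing over $j$ and using (12) gives $\sum_jd_j-2^N\delta\le CB$. Letting $\delta\to0$ and $\eta\to0$ proves (1). ∎

*Remark.* The bound (1) persists if forecasts must have positive densities on $(0,\infty)$, as in [1]. Replace $F_u$ by $uG_0^\nu+(1-u)G_1^\nu$, where $G_0^\nu$ and $G_1^\nu$ have such densities and converge weakly to the point masses at $0$ and $1$. By bounded convergence, the second-price revenues tend to $a_2(u)$. Take limits of the generator's payoffs along one free ultrafilter on $\nu$. The limits $R_c$ are convex, lie between $0$ and $a_2$, and satisfy (10). The proof used nothing else.

## Appendix E: Proof of Proposition 10

Fix the penalties and use the notation of Appendix D. When the generator reports $F_u$ with $0<u<1$, incentive compatibility shows that
$$u'\mapsto u'S(0)+(1-u')S(1)$$
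is a supporting line of $R_c$ at $u$.

(a) Let $c_1>0$, let all other values be zero, and take $0<u<t_1$. Then $a_2\equiv0$, so $R_c\equiv0$ and $S(0)=S(1)=0$. Efficiency requires $x\ne0$. At $w=0$, exact balance makes the LSEs' payoffs sum to $\sum_i(c_i-\pi_i)x_i<0$.

(b) Suppose that truthful bidding is optimal for every reported and every true forecast. Fix the report $F_u$, and take the truth to be a point mass at $w\in\{0,1\}$. For both choices of $w$, the realized payoff of LSE $i$ has subgradient $x_i$ as a function of $c_i$. The difference of its two payoffs is therefore independent of $c_i$.

Let $V(w)$ be the realized welfare. By exact balance, $S(0)-S(1)$ and $V(0)-V(1)$ differ by a sum of terms that each omit one LSE's bid. They thus have the same alternating sum over $I$.

Take all low bids zero and all high bids positive. Choose $u$ in $(0,\min_it_i)$, for the high bids, at which $\Delta$ and all the functions $R_{c^I}$ and $a_1(\cdot\,;c^I)$ are differentiable. Then $S(0)-S(1)=R_{c^I}'(u)$. By efficiency, $u'V(0)+(1-u')V(1)$ supports $a_1$ at $u$, so $V(0)-V(1)=a_1'(u;c^I)$.

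Differentiating (10) now gives $(N-1)\Delta'(u)=-\Delta'(u)$. This is impossible, since $\Delta'(u)=-\pi_j<0$ for some $j$. ∎
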